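# Reciprocity, Existence, and Nonuniqueness in Inverse Reinforcement Learning from Point-to-Point Demonstrations of Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before an inverse reinforcement learning (IRL) method can be asked to converge to an equivalent solution, it should be known whether solutions exist and what set they form. In this paper, both questions are answered for bracket generating control-affine systems with $m$ inputs. The data are a smooth, consistent family of point-to-point demonstrations with connected goal sets on a contractible domain, and costs may depend on time. The demonstrations are shown to be locally optimal for a cost with a prescribed positive semidefinite control Hessian if and only if two $m\times m$ sensitivity matrices satisfy a reciprocity relation. For costs that are quadratic and positive definite in the control, existence reduces to a rank condition and a linear matrix inequality in one $m\times m$ matrix. Modulo total derivatives, these solutions form a product of real, complex, and quaternionic positive definite cones. Uniqueness up to scale fails exactly when the cost splits into objectives that penalize complementary inputs and never conflict. An example with linear dynamics and a constant control penalty shows that this can happen without a product structure.

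## 1 Introduction

The subject of this paper is the set of all cost functionals that explain the behavior of an *expert* who steers a deterministic nonlinear system between prescribed states. The learner knows the dynamics and observes the motions. It is not told that the expert is optimal, and it has no basis functions for the cost or the value function. Recovery of a cost from behavior is studied under the names inverse optimal control [11] and inverse reinforcement learning [15].

For linear-quadratic problems, existence of a cost is decided by algebraic conditions [7, 11] or by a linear matrix inequality (LMI) [3]. For nonlinear systems, results such as [12, 16] characterize solutions through an unknown value function. When the velocity is the control, existence is the inverse problem of the calculus of variations [5, 6]. Extensions to constrained systems, such as [2], also require a search for unknown functions.

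Nonuniqueness is a central difficulty for online IRL. Town, Morrison, and Kamalapurkar [19] develop an observer that converges to approximately equivalent solutions of a linear-quadratic problem. They trace multiple solutions to a *product structure*, that is, a decomposition into independent subproblems, and they restore uniqueness in simulation by destroying that structure. This explanation comes from Jean and Maslovskaya [8], who show that a product structure accounts for nonuniqueness within a canonical class of point-to-point linear-quadratic problems. For nonlinear systems without drift and energy costs, the analogous statement is conjectured in [10] and proved in step two in [18]. For control-affine systems, nonuniqueness is characterized in [9] for a special subclass.

In this paper, existence and uniqueness are settled for control-affine systems of any dimension and any degree of underactuation. The system is assumed to be bracket generating on a contractible domain, and the demonstrations are assumed to form a smooth, consistent family with connected goal sets. Optimality is local and costs may depend on time.

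The analysis compares two experiments. In one, the goal is displaced along the input directions and the change in the initial control is recorded. In the other, the start is displaced and the change in the final control is recorded. Theorem 1 shows that a control penalty belongs to a solution if and only if it makes these two responses adjoint. For costs that are quadratic and positive definite in the control, Theorem 2 reduces existence to a rank condition and an $m\times m$ LMI, and Theorem 3 classifies all solutions. Theorem 4 shows that the product structure explanation fails once the state penalty is allowed to be nonquadratic, even for linear dynamics.

Several ingredients are classical. Necessity of the adjointness condition is a form of the reciprocal theorem of Helmholtz [6]. Invariance under total derivatives is known in IRL as shaping [4, 14]. The costs constructed below are Weierstrass excess functions, and they resemble the canonical costs of [8]. The use of closed chains follows the holonomy test for metric connections [17] and Kolmogorov's test for reversibility. For energy costs without drift, the constancy of eigenvalues in Theorem 3 is proved in [10, Proposition 4.7]. The main new step is that reciprocity in the $m$ input directions alone is *sufficient* for optimality.

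## 2 Problem Formulation

The expert controls the system
$$
\dot x=f(t,x)+g(t,x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}
$$
A pair $q=(t,x)$ is called an *event*. Events range over an open contractible set $\mathcal X\subset\mathbb R^{1+n}$, on which $f$ and $g$ are smooth. A *trajectory* is a solution of (1) with a bounded measurable control and with graph in $\mathcal X$. Denoting the columns of $g$ by $g_j$, let
$$
Y_0=\partial_t+f\cdot\partial_x,\qquad Y_j=g_j\cdot\partial_x,\qquad Y_u=Y_0+\sum_{j=1}^m u_jY_j .
$$
Thus $Y_u\phi$ is the time derivative of a function $\phi(t,x)$ along (1).

**Assumption 1.** At every event, $g$ has rank $m$, and $Y_0,\dots,Y_m$ and their iterated Lie brackets span $\mathbb R^{1+n}$.

For linear time-invariant systems, the bracket condition is controllability. By the Chow–Rashevskii theorem [1], any two points of a connected open subset of $\mathcal X$ are joined within that subset by finitely many integral arcs of $\pm Y_0,\dots,\pm Y_m$. A function annihilated by $Y_0,\dots,Y_m$ is therefore locally constant. In particular, *a closed one-form $\omega$ on an open subset of $\mathcal X$ is determined by the function $\omega(Y_u)$.*

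The data are indexed by an open set $\mathcal P\subset\mathcal X\times\mathcal X$ of pairs consisting of a *start* $a=(t_a,x_a)$ and a *goal* $b=(t_b,x_b)$, with $t_a<t_b$. For each $(a,b)\in\mathcal P$, the expert provides one trajectory from $a$ to $b$, called a *demonstration*.

**Assumption 2.**

1. The state and the control of the demonstration are smooth functions of $(t,a,b)$.
2. The family is consistent: the restriction of a demonstration to a subinterval is the demonstration for the endpoints of the restriction.
3. For every $a\in\mathcal X$, the goal set $\{b:(a,b)\in\mathcal P\}$ is nonempty and connected.

The demonstrations need not cover the state space. For example, $\mathcal X$ may be a thin tube around one motion. Assumptions 1 and 2 are in force throughout Sections 3 and 4.

A *running cost* is a smooth function $L:\mathcal X\times\mathbb R^m\to\mathbb R$ that is convex in $u$. Its *control penalty* is $R=\nabla_u^2L$. It is called *regular quadratic* if
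$$
L(q,u)=\tfrac12u^\top R(q)u+F(q)^\top u+Q(q),\qquad R(q)\succ0, \tag{2}
$$
where the smooth functions $F$ and $Q$ are unrestricted. The learning objective is to decide whether the demonstrations minimize $\int L\,\mathrm dt$ for some such cost and, if so, to find every cost for which they do.

## 3 Nonuniqueness and the Reciprocity Error

This section introduces the notion of a solution, the error used to detect solutions, and the facts from optimal control that the analysis needs.

### 3.1 Equivalent Solutions and Equivalence Metric

**Definition 1.** A running cost $L$ is a *solution* of the IRL problem if every demonstration minimizes $\int L\,\mathrm dt$ among the trajectories that have the same start and goal and whose graphs lie in some neighborhood of its graph. Any two solutions are called *equivalent*.

Positive linear combinations of solutions are solutions. A *shaping term* $Y_u\phi$, with $\phi$ smooth on $\mathcal X$, can be added to any solution, since its integral depends only on the start and the goal.

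Let $\mu(a,b)$ and $\nu(a,b)$ be the initial and final controls of the demonstration from $a$ to $b$. By consistency, sliding one endpoint along a demonstration does not change the control at the other endpoint. With a superscript indicating the argument on which a vector field acts, this gives
$$
Y^b_{\nu}\,\mu=0,\qquad Y^a_{\mu}\,\nu=0. \tag{3}
$$
For $(a,b)\in\mathcal P$, define the $m\times m$ *sensitivity matrices*
$$
G(a,b)=\frac{\partial\mu}{\partial x_b}(a,b)\,g(b),\qquad G(b,a)=-\frac{\partial\nu}{\partial x_a}(a,b)\,g(a). \tag{4}
$$
They depend only on the dynamics and the demonstrations. The *reciprocity error* of a candidate control penalty $R$ is
$$
\Delta_R(a,b)=R(a,\mu)\,G(a,b)-G(b,a)^\top R(b,\nu). \tag{5}
$$
Like the equivalence metric of [19], this error is linear in the unknown. Unlike that metric, it involves neither the state penalty nor the value function.

### 3.2 The Excess Cost

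For a goal $b$, let $\mathcal X_b=\{a:(a,b)\in\mathcal P\}$. These open sets cover $\mathcal X$. The *excess* of a running cost $L$ is defined for $a\in\mathcal X_b$ by
$$
E_b(a,u)=L(a,u)-L(a,\mu)-\nabla_uL(a,\mu)^\top(u-\mu),\qquad \mu=\mu(a,b). \tag{6}
$$
It is nonnegative and vanishes at $u=\mu$. It is unchanged when a function affine in $u$ is added to $L$, so it depends on $L$ only through $R$. For (2), it equals $\frac12(u-\mu)^\top R(a)(u-\mu)$.

**Lemma 1.** *Let $L$ be a running cost, and let $V(a,b)$ be the integral of $L$ along the demonstration from $a$ to $b$. If $L$ is a solution, then every demonstration is a normal extremal with initial costate $\nabla_{x_a}V$, and*
$$
g(a)^\top\nabla_{x_a}V=-\nabla_uL(a,\mu),\qquad g(b)^\top\nabla_{x_b}V=\nabla_uL(b,\nu), \tag{7}
$$
$$
L+Y_uV(\cdot,b)=E_b\quad\text{on }\mathcal X_b\times\mathbb R^m. \tag{8}
$$
*Conversely, if each $\mathcal X_b$ carries a closed one-form $\omega_b$ such that $L+\omega_b(Y_u)=E_b$, then $L$ is a solution.*

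*Proof.* Let $L$ be a solution. Along a demonstration, the maximum principle [1] provides $p_0\ge0$ and $p(\cdot)$, with $(p_0,p(t))\neq0$, such that
$$
\dot p=-\nabla_x\big(p_0L+p^\top(f+gu)\big),\qquad p_0\nabla_uL+g^\top p=0. \tag{9}
$$
Let $(\delta x,\delta u)$ be the derivative of the demonstration with respect to its endpoint states in a direction $(\delta x_a,\delta x_b)$. By (9),
$$
\tfrac{\mathrm d}{\mathrm dt}(p^\top\delta x)=-p_0\big(\nabla_xL^\top\delta x+\nabla_uL^\top\delta u\big).
$$
Integration gives $p_0\,\delta V=p(t_a)^\top\delta x_a-p(t_b)^\top\delta x_b$. Since the direction is arbitrary, $p_0=0$ would force $p(t_a)=0$. Hence $p_0$ can be normalized to one, and then $\nabla_{x_a}V=p(t_a)$ and $\nabla_{x_b}V=-p(t_b)$. Equation (7) now follows from (9). Consistency gives $Y^a_\mu V=-L(a,\mu)$, which together with (7) yields (8).

For the converse, fix $(a,b)\in\mathcal P$. By consistency, the demonstrations that start at $a$ are integral curves of the smooth vector field $q\mapsto Y_{\nu(a,q)}$ on the goal set of $a$. Let $b^+$ be a slightly later point on the integral curve through $b$. By uniqueness of integral curves, the demonstration from $a$ to $b^+$ extends the one from $a$ to $b$.

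The graph of the shorter demonstration thus lies in $\mathcal X_{b^+}$ and has a contractible neighborhood there, on which $\omega_{b^+}=\mathrm d\phi$. Every trajectory from $a$ to $b$ in this neighborhood satisfies
$$
\int L\,\mathrm dt=\phi(a)-\phi(b)+\int E_{b^+}\,\mathrm dt\ \ge\ \phi(a)-\phi(b).
$$
The demonstration attains equality, because its control at each of its events $q$ is $\mu(q,b^+)$. ∎

If $\mathcal P$ contains all pairs with $t_a<t_b$, the last argument with $\phi=V(\cdot,b^+)$ shows that the demonstrations are global minimizers for every solution.

## 4 Existence and Classification of Solutions for Nonlinear IRL Problems

By Lemma 1, a solution can exist only if the excess costs of different goals differ by shaping. The lemma below shows that the reciprocity error controls the extent to which they fail to do so.

**Lemma 2.** *Let $\ell$ be any running cost, with control penalty $R$ and excess $E_b$. Let $c:[0,1]\to\mathcal X$ be a piecewise smooth curve with $\dot c=v_0Y_0+\sum_{j=1}^mv_jY_j$, and put $v=(v_1,\dots,v_m)^\top$. Let $\mathcal O$ be an open set such that $(a,c(s))\in\mathcal P$ for all $a\in\mathcal O$ and all $s$. Write*
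$$
\mu_s=\mu(a,c(s)),\qquad \nu_s=\nu(a,c(s)),\qquad h_s=v(s)-v_0(s)\nu_s,
$$
*and define*
$$
\phi(a)=\int_0^1\Big(v_0(s)\,\ell(c(s),\nu_s)+\nabla_u\ell(c(s),\nu_s)^\top h_s\Big)\mathrm ds. \tag{10}
$$
*Then, for all $a\in\mathcal O$ and $u\in\mathbb R^m$,*
$$
E_{c(0)}(a,u)+Y_u\phi(a)=E_{c(1)}(a,u)+\int_0^1(u-\mu_s)^\top\Delta_R(a,c(s))\,h_s\,\mathrm ds. \tag{11}
$$

*Proof.* The velocity of $c$ can be written as $v_0Y_{\nu_s}+\sum_j(h_s)_jY_j$. The first identity in (3) then gives $\frac{\mathrm d}{\mathrm ds}\mu_s=G(a,c(s))h_s$. Differentiating (6),
$$
\tfrac{\mathrm d}{\mathrm ds}E_{c(s)}(a,u)=-(u-\mu_s)^\top R(a,\mu_s)\,G(a,c(s))\,h_s. \tag{12}
$$
The integrand in (10) depends on $a$ only through $\nu_s$, and its gradient with respect to $\nu_s$ is $R(c(s),\nu_s)h_s$. The second identity in (3) gives $Y^a_u\nu_s=-G(c(s),a)(u-\mu_s)$. Therefore,
$$
Y_u\phi(a)=-\int_0^1(u-\mu_s)^\top G(c(s),a)^\top R(c(s),\nu_s)\,h_s\,\mathrm ds. \tag{13}
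$$
Subtracting the integral of (12) from (13) yields (11). ∎

Theorem 1 shows that the reciprocity error is the only obstruction to optimality.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $R(q,u)$ be the control penalty of some running cost. The IRL problem has a solution with control penalty $R$ if and only if $\Delta_R=0$ on $\mathcal P$. This solution is unique up to a shaping term, and on each $\mathcal X_b$ it differs from $E_b$ by a total derivative.*

*Proof.* Let $L$ be a solution with control penalty $R$. For $1\le i,j\le m$, differentiation of (7) gives
$$
Y_j^bY_i^aV=-\big[R(a,\mu)G(a,b)\big]_{ij},\qquad Y_i^aY_j^bV=-\big[R(b,\nu)G(b,a)\big]_{ji}.
$$
Vector fields that act on different arguments commute, so $\Delta_R=0$. The last assertion of the theorem is (8).

If $\tilde L$ is another solution with the same control penalty, then (8) shows that on each $\mathcal X_b$, $\tilde L-L=\omega(Y_u)$ for a closed one-form $\omega$. A closed one-form is determined by $\omega(Y_u)$, so these forms agree on overlaps. They define a closed one-form on $\mathcal X$, which is exact because $\mathcal X$ is contractible. Thus $\tilde L-L$ is a shaping term.

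For sufficiency, suppose that $\Delta_R=0$, and let $a\in\mathcal X_b\cap\mathcal X_{b'}$. The goal set of $a$ is open and connected. By the Chow–Rashevskii theorem, it contains a curve $c$ from $b$ to $b'$ of the kind used in Lemma 2. By compactness of the curve, the lemma applies on a neighborhood of $a$, where it gives $E_{b'}-E_b=Y_u\phi$.

The local forms $\mathrm d\phi$ agree on overlaps, so they define closed one-forms $\omega_{bb'}$ on $\mathcal X_b\cap\mathcal X_{b'}$ with
$$
E_{b'}-E_b=\omega_{bb'}(Y_u).
$$
For the same reason, $\omega_{bb'}+\omega_{b'b''}=\omega_{bb''}$ on triple intersections.

It remains to assemble one cost on all of $\mathcal X$. Let $\{\rho_k\}$ be a locally finite partition of unity with $\operatorname{supp}\rho_k\subset\mathcal X_{b_k}$, and put $\beta_b=\sum_k\rho_k\omega_{b_kb}$ on $\mathcal X_b$. Then $\beta_{b'}-\beta_b=\omega_{bb'}$. The two-forms $\mathrm d\beta_b$ therefore agree on overlaps and define a closed two-form on $\mathcal X$. By contractibility, it equals $\mathrm d\alpha$ for some one-form $\alpha$.

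The forms $\omega_b=\beta_b-\alpha$ are closed and satisfy $\omega_{b'}-\omega_b=\omega_{bb'}$. As a result,
$$
L:=E_b-\omega_b(Y_u)
$$
does not depend on $b$ and is a running cost on $\mathcal X$ with control penalty $R$. By Lemma 1, it is a solution. ∎

**Remark 1.** Identity (11) also gives a local counterpart of the approximate equivalence studied in [19]. Let $R=R(q)\succeq rI$ with $r>0$, and let $\bar\mu=\mu(a,c(1))$. Suppose that on $\mathcal O$, $\|\Delta_R(a,c(s))\|\le\varepsilon$, $\int_0^1\|h_s\|\,\mathrm ds\le H$, and $\|\bar\mu-\mu_s\|\le U$. Then
$$
E_{c(0)}+Y_u\phi=\tfrac12(u-\bar\mu)^\top R(u-\bar\mu)+e^\top(u-\bar\mu)+e_0,
$$
with $\|e\|\le\varepsilon H$ and $|e_0|\le\varepsilon HU$. Hence $\phi$ satisfies the Hamilton–Jacobi–Bellman equation of the cost $E_{c(0)}$ on $\mathcal O$ with residual at most $\varepsilon HU+\varepsilon^2H^2/(2r)$. The resulting feedback is within $\varepsilon H/r$ of the policy of the expert for the goal $c(1)$.

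Theorem 1 tests a given control penalty. For regular quadratic costs, the unknown function $R(q)$ can be eliminated as well. Call two events *linked* if, in one order or the other, they form a pair in $\mathcal P$. For a symmetric matrix field $R(q)$, the equation $\Delta_R=0$ and its transpose read
$$
R(a)G(a,b)=G(b,a)^\top R(b)\quad\text{for all linked }a,b. \tag{14}
$$

**Definition 2.** A *chain* is a sequence $q_1,\dots,q_k$ in which consecutive events are linked. It defines the pair of matrices
$$
W=G(q_1,q_2)\cdots G(q_{k-1},q_k),\qquad W^\dagger=G(q_k,q_{k-1})\cdots G(q_2,q_1),
$$
with $W=W^\dagger=I$ if $k=1$. Let $\mathcal T(a,b)$ be the linear span of the pairs $(W,W^\dagger)$ of all chains with $q_1=a$ and $q_k=b$. For a fixed event $o\in\mathcal X$, let $\mathcal C$ be the set of symmetric matrices $R_o\in\mathbb R^{m\times m}$ that satisfy the LMI
$$
R_o\succ0,\qquad R_oW=(W^\dagger)^\top R_o\quad\text{for all }(W,W^\dagger)\in\mathcal T(o,o). \tag{15}
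$$
The demonstrations are called *responsive* if every $a\in\mathcal X$ has goals $b_1,\dots,b_k$ for which $\sum_iG(a,b_i)G(b_i,a)$ is invertible.

**Remark 2.** The conditions in Definition 2 involve only the sensitivity matrices.

1. Responsiveness resembles an excitation condition, but it does not restrict the expert. Theorem 2 shows that it holds whenever a regular quadratic solution exists.
2. The equations in (15) define a subspace of the symmetric matrices. At most $m(m+1)/2$ closed chains are therefore needed to define it, whatever the value of $n$. No a priori choice of these chains is claimed.

**Lemma 3.** *If the demonstrations are responsive, then each $\mathcal T(a,o)$ contains a pair $(T_a,T_a^\dagger)$ of invertible matrices. Every symmetric $R_o$ that satisfies the equations in (15) is the value at $o$ of exactly one matrix field that satisfies (14). This field is smooth and symmetric, and for any such pair it is given by*
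$$
R(a)=(T_a^\dagger)^\top R_o\,T_a^{-1}. \tag{16}
$$

*Proof.* Chains can be reversed and concatenated. Thus, if $(W_1,W_1^\dagger)\in\mathcal T(a,b)$ and $(W_2,W_2^\dagger)\in\mathcal T(b,q)$, then $(W_1^\dagger,W_1)\in\mathcal T(b,a)$ and $(W_1W_2,W_2^\dagger W_1^\dagger)\in\mathcal T(a,q)$. Being joined by a pair of invertible matrices is therefore an equivalence relation on $\mathcal X$.

Let $b_1,\dots,b_k$ be goals of $a$ as in Definition 2. For $q$ near $a$, the pair
$$
\Big(\sum_iG(q,b_i)G(b_i,a),\ \sum_iG(a,b_i)G(b_i,q)\Big)
$$
belongs to $\mathcal T(q,a)$, is smooth in $q$, and consists of invertible matrices. The equivalence classes are thus open. Since $\mathcal X$ is connected, there is only one class. Moreover, $(T_q,T_q^\dagger)$ can be chosen to be smooth in $q$ near any given event.

Applying (14) along a chain gives
$$
R(a)W=(W^\dagger)^\top R(b)\quad\text{for all }(W,W^\dagger)\in\mathcal T(a,b). \tag{17}
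$$
This forces (16) and proves uniqueness.

For existence, let $R_a$ denote the right-hand side of (16) for some choice of pair. If $(W,W^\dagger)\in\mathcal T(a,b)$, then $(T_a^\dagger WT_b,\,T_b^\dagger W^\dagger T_a)\in\mathcal T(o,o)$, so
$$
R_oT_a^\dagger WT_b=T_a^\top(W^\dagger)^\top(T_b^\dagger)^\top R_o .
$$
Multiplication by $T_a^{-\top}$ on the left and $T_b^{-1}$ on the right gives $R_a^\top W=(W^\dagger)^\top R_b$.

Take $a=b$ and $W=W^\dagger=I$. Using the same pair on both sides shows that $R_a$ is symmetric. Using two different pairs then shows that $R_a$ does not depend on the choice, so it is smooth in $a$. Finally, the choice $(W,W^\dagger)=(G(a,b),G(b,a))$ gives (14). ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. The IRL problem has a regular quadratic solution if and only if the demonstrations are responsive and the LMI (15) is feasible. In that case, $L\mapsto R(o)$ is a bijection from the regular quadratic solutions, taken modulo shaping terms, onto $\mathcal C$.*

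*Proof.* Let $L$ be a regular quadratic solution. By Theorem 1, $R$ satisfies (14) and hence (17), so $R(o)\in\mathcal C$.

To establish responsiveness, note that (9) gives $u=-R^{-1}(F+g^\top p)$. The state and the costate therefore solve a smooth differential equation. For fixed $a$ and $t_b$, the final state $x_b$ is thus a smooth function of the initial costate $p_a=\nabla_{x_a}V(a,b)$. Since $p_a$ is smooth in $x_b$, the chain rule gives
$$
\frac{\partial x_b}{\partial p_a}\,\frac{\partial p_a}{\partial x_b}=I. \tag{18}
$$
Consequently, $\partial\mu/\partial x_b=-R(a)^{-1}g(a)^\top\,\partial p_a/\partial x_b$ has rank $m$.

Suppose that $G(b,a)\eta=0$ for every goal $b$ of $a$. By (14), $\eta^\top R(a)G(a,b)=0$. The function $b\mapsto\eta^\top R(a)\mu(a,b)$ is then annihilated by $Y_1,\dots,Y_m$ and, by (3), also by $Y_0$. It is locally constant, so the rank statement forces $\eta=0$. Finitely many matrices $G(b_i,a)$ therefore have no common kernel, and
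$$
R(a)\sum_iG(a,b_i)G(b_i,a)=\sum_iG(b_i,a)^\top R(b_i)\,G(b_i,a)\succ0 .
$$
Hence the demonstrations are responsive.

Conversely, let the demonstrations be responsive and let $R_o\in\mathcal C$. The field (16) is symmetric, continuous, and invertible on the connected set $\mathcal X$, and it is positive definite at $o$. It is thus positive definite everywhere. Theorem 1 provides a solution with this control penalty. Injectivity of the correspondence follows from the uniqueness statements in Lemma 3 and Theorem 1. ∎

The next theorem describes the set of equivalent solutions and identifies the cause of nonuniqueness. For $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, where $\mathbb H$ denotes the quaternions, let $\mathcal H_k^+(\mathbb F)$ be the cone of positive definite Hermitian $k\times k$ matrices over $\mathbb F$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $L$ be a regular quadratic solution with control penalty $R$.*

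1. *The cone $\mathcal C$ is linearly isomorphic to a finite product $\prod_i\mathcal H^+_{k_i}(\mathbb F_i)$.*

2. *If $\tilde L$ is a regular quadratic solution with control penalty $\tilde R$, then the eigenvalues of $R^{-1}\tilde R$ are constant on $\mathcal X$. Let $\lambda_i$ be the distinct eigenvalues and $m_i$ their multiplicities. There are solutions $L_i$, with control penalties $R_i(q)\succeq0$ of rank $m_i$, and a smooth function $\phi$ such that*
$$
L=\sum_iL_i,\qquad \tilde L=\sum_i\lambda_iL_i+Y_u\phi. \tag{19}
$$

3. *The following statements are equivalent.*
   - *(a) Some regular quadratic solution is not of the form $\lambda L+Y_u\phi$ with $\lambda$ constant.*
   - *(b) The matrices $W$, for $(W,W^\dagger)\in\mathcal T(o,o)$, have a common invariant subspace other than $\{0\}$ and $\mathbb R^m$.*
   - *(c) $L=L_1+L_2$, where $L_1$ and $L_2$ are solutions whose control penalties depend only on $q$ and have positive ranks that add up to $m$.*

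*Proof.* Put $R_o=R(o)$, and let $A^*=R_o^{-1}A^\top R_o$ be the adjoint for the inner product defined by $R_o$. By (15), $W^*=W^\dagger$ for every $(W,W^\dagger)\in\mathcal T(o,o)$. The set of these matrices $W$ is therefore closed under adjoints. So is the algebra $\mathcal A$ of all matrices that commute with them.

The matrix $R_oA$ is symmetric if and only if $A=A^*$. Since $(W^\dagger)^\top R_oA=R_oWA$, it satisfies the equations in (15) if and only if $A\in\mathcal A$. Thus
$$
\mathcal C=\{R_oA:\ A\in\mathcal A,\ A=A^*,\ A\text{ has positive eigenvalues}\}. \tag{20}
$$
A real matrix algebra that contains $I$ and is closed under adjoints is isomorphic to a direct sum of full matrix algebras over $\mathbb R$, $\mathbb C$, and $\mathbb H$, with the adjoint corresponding to the conjugate transpose (see, e.g., [13]). Together with (20), this proves the first claim.

For the second claim, write $\tilde R(o)=R_oA$. By (16), $R(a)^{-1}\tilde R(a)=T_aAT_a^{-1}$, so the eigenvalues are constant. The spectral projections $P_i$ of $A$ are polynomials in $A$, and hence self-adjoint elements of $\mathcal A$. By Lemma 3, $R_oP_i$ extends to a smooth symmetric field that satisfies (14), namely
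$$
R_i(a)=R(a)\Pi_i(a),\qquad \Pi_i(a)=T_aP_iT_a^{-1}.
$$
Since $R\Pi_i$ is symmetric and $\Pi_i^2=\Pi_i$, it follows that $R_i=\Pi_i^\top R\,\Pi_i$ is positive semidefinite of rank $m_i$.

Theorem 1 provides solutions $L_i$ with control penalties $R_i$. The solutions $\sum_iL_i$ and $\sum_i\lambda_iL_i$ have control penalties $R$ and $\tilde R$, so they differ from $L$ and $\tilde L$ by shaping terms. Absorbing the first of these terms into $L_1$ gives (19).

For the third claim, if (a) holds, then by Theorem 2 some $A$ in (20) is not a multiple of $I$. Any eigenspace of $A$ establishes (b).

If (b) holds, then the $R_o$-orthogonal complement of the invariant subspace is also invariant. The orthogonal projection $P$ onto the subspace thus belongs to $\mathcal A$. Applying the second claim to the solution that corresponds to $A=I+P$ gives (c).

If (c) holds, then $2L_1+L_2$ is a regular quadratic solution whose control penalty is not a multiple of $R$, which gives (a). ∎

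**Remark 3.** In (19), every demonstration minimizes each $L_i$ separately. The weights $\lambda_i$ cannot be identified because the expert never has to trade one objective against another.

Two consequences for regular quadratic solutions follow. If $m=1$, the solution is unique up to scale and shaping. Also, the discount rate is identifiable: if $e^{-\rho t}L(x,u)$ and $e^{-\tilde\rho t}\tilde L(x,u)$ are both solutions, then constancy of the eigenvalues forces $\rho=\tilde\rho$.

## 5 Examples

### 5.1 Linear problems that realize every cone

To show that the first claim of Theorem 3 is sharp, let $\dot x=u$ on $\mathcal X=\mathbb R^{1+m}$, and let $L=\frac12\|u\|^2+\frac12x^\top Q(t)x$ with $Q(t)\succ0$. The minimizers between all pairs with $t_a<t_b$ solve $\ddot x=Q(t)x$ and satisfy Assumption 2.

Let $\Phi$ be the value at $t_b$ of the matrix solution of this equation that has value $0$ and derivative $I$ at $t_a$. Then $G(a,b)=\Phi^{-1}$, and reciprocity for $R=I$ gives $G(b,a)=\Phi^{-\top}$. For another control penalty $\tilde R(q)$, condition (14) becomes
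$$
\Phi\,\tilde R(a)=\tilde R(b)\,\Phi .
$$
Since $\Phi$ does not depend on the states, neither does $\tilde R$. With $T=t_b-t_a$, one has $\Phi=TI+\frac16T^3Q(t_a)+O(T^4)$. The terms of order $T^2$ show that $\tilde R$ is constant, and those of order $T^3$ show that it commutes with every $Q(t)$. Conversely, any such matrix commutes with $\Phi$. Hence $\mathcal C$ consists of the positive definite matrices that commute with all values of $Q$.

Given $k_i$ and $\mathbb F_i$, identify $\mathbb R^m$ with $\bigoplus_i(\mathbb F_i^2)^{k_i}$. Choose $Q$ so that its values span the matrices $\bigoplus_iI_{k_i}\otimes H_i$, where $H_i$ ranges over the Hermitian $2\times2$ matrices over $\mathbb F_i$. These $H_i$ generate the full real algebra of $2\times2$ matrices over $\mathbb F_i$, whose commutant on $\mathbb F_i^2$ consists of right multiplications by scalars. It follows that $\mathcal C\cong\prod_i\mathcal H^+_{k_i}(\mathbb F_i)$.

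### 5.2 An IRL problem with multiple solutions and no product structure

The definition below extends the notion of a product structure in [8, 19]. It permits nonlinear and time-varying coordinates, feedback, and shaping.

**Definition 3.** The problem with dynamics (1) and cost $L$ has a *product structure* on an open set $\mathcal O\subset\mathcal X$ if there are coordinates $(t,z^1,z^2)$ on $\mathcal O$, with $z^1$ and $z^2$ of positive dimension, a smooth invertible feedback $(w^1,w^2)=M(q)u+d(q)$, and a smooth function $\phi$ such that
$$
\dot z^i=f^i(t,z^i)+g^i(t,z^i)w^i,\qquad L=L^1(t,z^1,w^1)+L^2(t,z^2,w^2)+Y_u\phi .
$$

Consider the controllable linear system with state $x=(\chi,y)\in\mathbb R\times\mathbb R^4$,
$$
\dot\chi=u_1,\qquad \dot y_1=y_2,\quad \dot y_2=y_3,\quad \dot y_3=y_4,\quad \dot y_4=u_2, \tag{21}
$$
on the convex set $\mathcal X=\{(t,x):\sigma>0\}$, where $\sigma=1+y_2$. Let
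$$
L_1=u_1^2+\Big(\sigma^2+\frac{3y_3^2}{4\sigma^2}-\frac{y_4}{2\sigma}\Big)\chi^2,\qquad L_2=u_2^2+\|y\|^2. \tag{22}
$$
For $\lambda_1,\lambda_2>0$, the cost $\lambda_1L_1+\lambda_2L_2$ has a constant diagonal control penalty, no cross term, and a state penalty that is positive definite near the origin.

**Theorem 4.** *There is a family of demonstrations for (21), satisfying Assumption 2, whose regular quadratic solutions are exactly the costs $\lambda_1L_1+\lambda_2L_2+Y_u\phi$ with $\lambda_1,\lambda_2>0$. None of these costs gives a problem with a product structure on any nonempty open subset of $\mathcal X$.*

*Proof.* The construction uses the classical Liouville change of variables. Put
$$
\tau=t+y_1,\qquad \xi=\sqrt\sigma\,\chi,\qquad \kappa=\frac{y_3}{2\sigma}.
$$
Along any trajectory,
$$
\dot\tau=\sigma>0,\qquad \frac{\mathrm d\xi}{\mathrm d\tau}=\frac{u_1+\kappa\chi}{\sqrt\sigma},\qquad \dot\kappa=\frac{y_4}{2\sigma}-2\kappa^2 .
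$$
The coefficient of $\chi^2$ in $L_1$ equals $\sigma^2+\kappa^2-\dot\kappa$, and therefore
$$
L_1\,\mathrm dt=\Big(\big(\tfrac{\mathrm d\xi}{\mathrm d\tau}\big)^2+\xi^2\Big)\mathrm d\tau-\mathrm d(\kappa\chi^2). \tag{23}
$$
The start and the goal fix the endpoint values of $\tau$, $\xi$, and $\kappa\chi^2$. The minimum of $\int L_1\,\mathrm dt$ over $u_1$ is thus the same for every path $y(\cdot)$ with the given endpoints. It is attained when $\mathrm d^2\xi/\mathrm d\tau^2=\xi$.

Let $\mathcal P$ be the open set of pairs for which the minimizer $y(\cdot)$ of the unconstrained linear-quadratic problem with cost $L_2$ satisfies $\sigma>0$ throughout. Let the demonstration consist of this $y(\cdot)$ and the minimizing $\xi$. It minimizes both $\int L_1\,\mathrm dt$ and $\int L_2\,\mathrm dt$, so all of the stated costs are solutions.

The family is smooth and consistent. Goal sets are nonempty, since short optimal arcs remain in $\mathcal X$. They are also connected. Indeed, two goals of $a$ can be moved back along their demonstrations to a common time, and the goals at a fixed time form a convex set because $y(\cdot)$ is affine in $y_b$. Thus Assumption 2 holds.

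With $\theta=\tau_b-\tau_a$ and $T=t_b-t_a$, the initial controls are
$$
\mu_1=\sqrt{\sigma_a}\,\frac{\xi_b-\xi_a\cosh\theta}{\sinh\theta}-\kappa_a\chi_a,\qquad \mu_2=K(T)y_a+N(T)y_b, \tag{24}
$$
for some row vectors $K(T)$ and $N(T)$. Reciprocity for $L_1+L_2$ gives $G(b,a)=G(a,b)^\top$. With $N_4$ denoting the last entry of $N$, it follows that
$$
G(a,b)G(b,a)=\operatorname{diag}\Big(\frac{\sigma_a\sigma_b}{\sinh^2\theta},\ N_4(T)^2\Big). \tag{25}
$$
Perturbing the $y_1$-coordinate of $b$ changes only the first entry, so the two entries can be made distinct. Taking $a=o$ shows that the algebra $\mathcal A$ in (20) contains only diagonal matrices. By Theorem 2, there are no further regular quadratic solutions.

Now suppose that one of the solutions has a product structure on an open set $\mathcal O$, which can be taken to be connected. A factor without an input would have a nonconstant local first integral, contradicting Assumption 1. Hence $w^1$ and $w^2$ are scalars. In the rest of the proof, only pairs whose demonstrations lie in $\mathcal O$ are used. These pairs form an open set, and every $a\in\mathcal O$ is the start of one.

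In the product coordinates, with the shaping term removed, the state and costate equations decouple. The first factor in (18) is then block diagonal, and so is its inverse. The initial value of $w^i$ is a function of $a$ and the $i$th block of the initial costate. Its derivative with respect to $z_b^j$ therefore vanishes for $j\ne i$.

In particular, $M(a)G(a,b)M(b)^{-1}$ is diagonal. The control penalty is diagonal in the inputs $w$, so reciprocity shows that $M(b)G(b,a)M(a)^{-1}$ is diagonal as well. The rows of $M(a)$ are thus left eigenvectors of (25). Since the entries of (25) can be made distinct, $M(a)$ is diagonal or antidiagonal. After relabeling the factors, $M$ is diagonal on all of $\mathcal O$.

Fix a pair $(a,b)$, and let $\mathcal S_i$ be the row space of $\partial z^i/\partial x$ at $b$. Then $\mathcal S_1\cap\mathcal S_2=\{0\}$. The preceding two paragraphs show that, for every start whose demonstration to $b$ lies in $\mathcal O$,
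$$
\frac{\partial\mu_i}{\partial x_b}\in\mathcal S_i,\qquad i=1,2. \tag{26}
$$
Differentiating the first inclusion with respect to $\chi_a$ and using (24) gives $(\sigma_a/\sinh^2\theta)\,\mathrm dy_1\in\mathcal S_1$.

Moving the start along the demonstration in the second inclusion gives $N(t_b-t)\,\mathrm dy\in\mathcal S_2$ for all $t\in[t_a,t_b)$. These rows $N(t_b-t)$ span $\mathbb R^4$. Indeed, suppose that they all annihilate $\eta$. The unconstrained $L_2$-minimizer from $y(t_a)=0$ to $y(t_b)=\eta$ then obeys the linear feedback $u_2=K(t_b-t)y$ on $[t_a,t_b)$. It vanishes identically, so $\eta=0$.

It follows that $\mathrm dy_1\in\mathcal S_1\cap\mathcal S_2$, which is a contradiction. ∎

### 5.3 Discussion

In Section 5.2, the second subsystem sets the clock $\tau$ on which the first one runs. The two subproblems are coupled, but the optimal cost of the first depends on the second only through its endpoints. The objectives therefore never conflict, as Theorem 3 requires. The example has drift, so it does not bear on the driftless conjecture of [10].

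The same costs also share their infinite-horizon feedback, which is the kind of equivalence considered in [19]. Let $S$ be the stabilizing solution of the algebraic Riccati equation for the $y$-subsystem, let $e_4$ be the fourth coordinate vector, and put $V_\infty=\lambda_1(\sigma+\kappa)\chi^2+\lambda_2y^\top Sy$. Direct differentiation gives
$$
\lambda_1L_1+\lambda_2L_2+Y_uV_\infty=\lambda_1\big(u_1+(\sigma+\kappa)\chi\big)^2+\lambda_2\big(u_2+e_4^\top Sy\big)^2 .
$$
For initial states near the origin, the feedback $u_1=-(\sigma+\kappa)\chi$, $u_2=-e_4^\top Sy$ is thus optimal among trajectories that converge to the origin, for all $\lambda_1,\lambda_2>0$.

The results use noise-free demonstrations over an open set of starts and goals, which is more information than the single trajectory used in [19]. They describe the ambiguity that remains when all of that information is available. A learner who observes a single regulator can face a larger set of solutions.

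## 6 Conclusion

In this paper, existence and uniqueness of solutions to the IRL problem are characterized for bracket generating control-affine systems, given a smooth, consistent family of point-to-point demonstrations with connected goal sets on a contractible domain. Local optimality with a given control penalty is equivalent to a reciprocity relation between endpoint sensitivities. For regular quadratic costs, a rank condition and an $m\times m$ LMI decide existence, and the feasible set of the LMI parameterizes all solutions modulo shaping. Beyond scale and shaping, multiple solutions arise exactly from nonconflicting objectives on complementary inputs, and they need not come from a product structure.

The equations in (15) are linear in $m(m+1)/2$ unknowns and require no basis functions, which makes them candidates for storage in a history stack. Estimation of the sensitivity matrices from noisy data, and the analysis of an observer built on them, are left for future research.

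## References

[1] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[2] M. Barbero-Liñán, M. Farré Puiggalí, and D. Martín de Diego. Isotropic submanifolds and the inverse problem for mechanical constrained systems. arXiv:1404.1961.

[3] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[4] H. Cao, S. N. Cohen, and L. Szpruch. Identifiability in inverse reinforcement learning. arXiv:2106.03498.

[5] J. Douglas. Solution of the inverse problem of the calculus of variations. *Trans. Amer. Math. Soc.*, 50:71–128, 1941.

[6] H. von Helmholtz. Ueber die physikalische Bedeutung des Princips der kleinsten Wirkung. *J. Reine Angew. Math.*, 100, 1887.

[7] A. Jameson and E. Kreindler. Inverse problem of linear optimal control. *SIAM J. Control*, 11(1):1–19, 1973.

[8] F. Jean and S. Maslovskaya. Inverse optimal control problem: the linear-quadratic case. In *Proc. IEEE Conf. Decis. Control*, 2018.

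[9] F. Jean and S. Maslovskaya. Injectivity of the inverse optimal control problem for control-affine systems. In *Proc. IEEE Conf. Decis. Control*, pages 511–516, 2019.

[10] F. Jean, S. Maslovskaya, and I. Zelenko. On projective and affine equivalence of sub-Riemannian metrics. *Geom. Dedicata*, 203, 2019. arXiv:1801.04257.

[11] R. E. Kalman. When is a linear control system optimal? *J. Basic Eng.*, 86(1):51–60, 1964.

[12] P. J. Moylan and B. D. O. Anderson. Nonlinear regulator theory and an inverse optimal control problem. *IEEE Trans. Autom. Control*, 18(5):460–465, 1973.

[13] K. Murota, Y. Kanno, M. Kojima, and S. Kojima. A numerical algorithm for block-diagonal decomposition of matrix $*$-algebras with application to semidefinite programming. *Japan J. Indust. Appl. Math.*, 27:125–160, 2010.

[14] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. In *Proc. Int. Conf. Mach. Learn.*, 1999.

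[15] A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. In *Proc. Int. Conf. Mach. Learn.*, 2000.

[16] E. Pauwels, D. Henrion, and J.-B. Lasserre. Linear conic optimization for inverse optimal control. arXiv:1412.2277.

[17] B. G. Schmidt. Conditions on a connection to be a metric connection. *Comm. Math. Phys.*, 29:55–59, 1973.

[18] C. Sinkule and I. Zelenko. Levi-Civita's type theorem for projectively equivalent sub-Riemannian metrics on step 2 distributions. arXiv:2610.40288.

[19] J. Town, Z. Morrison, and R. Kamalapurkar. Nonuniqueness and convergence to equivalent solutions in observer-based inverse reinforcement learning. arXiv preprint, October 2022.
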